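# The Price of a Non-Monotonic Link in Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai (2005) showed that a generalized additive model with an unknown monotonic Lipschitz link can be learned in polynomial time, under any distribution, at a rate of about $n^{-1/7}$. He also showed that an arbitrary link makes the problem at least as hard as learning parity with noise. We study the cases in between, where the link has $k$ monotonic pieces. Let $V$ bound the total variation of the additive components, and let $R=(V^{2k}/(nt^{k-1}))^{1/(k+1)}$. For fixed $k$, $1\le t\le V\sqrt n$ and $R\le1$, we construct models of dimension $O(V^2n)$ on which any algorithm making $2^t$ statistical queries, each with the accuracy of $n/t$ examples, has squared error $\Omega(R)$. We match this with an estimator that has expected error $O(R\log(dn))$ under every distribution in dimension $d$, using $2n$ examples and time $(dn)^{O(kt)}$. For $V=1$, both bounds run from $n^{-1/(k+1)}$ to $n^{-1/2}$ as $t$ grows, up to logarithmic factors.

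Two conditional lower bounds apply to all polynomial-time algorithms. Under the hypergraphic planted clique assumption, the rate for $t=1$ is optimal up to $n^{o(1)}$ for every $k\ge2$, in a range where $V$ shrinks polynomially with $n$. Under a sparse parity assumption, for $k\ge3$ the exponent cannot exceed $4/k$, even when $V=1$ and $d=k$.

## 1 Introduction

Let $(X,Y)\in[0,1]^d\times[0,1]$ be random. In a Generalized Additive Model (GAM), the regression function has the form

$$f(x)=\mathbf E[Y\mid X=x]=u\big(v_1(x_1)+\dots+v_d(x_d)\big).\tag{1}$$

We call this a *$(k,V)$-GAM* if the total variations of the $v_i$ sum to at most $V$, the link $u:\mathbb R\to[0,1]$ is 1-Lipschitz, and $\mathbb R$ can be cut into $k$ intervals on each of which $u$ is monotonic. The learner knows neither $u$, the $v_i$, nor the distribution of $X$. From independent examples it must find $h:[0,1]^d\to[0,1]$ with small true error,

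$$\xi(h)=\mathbf E[(h(X)-f(X))^2].$$

For $k=1$, Kalai (2005) proved that regression graphs reach error $O((1+V)n^{-1/7}\log(nd))$ in polynomial time. His argument that monotonicity is needed uses a link whose number of pieces grows with $d$. It does not cover, for example, a risk that is high when a combined dose is either too small or too large, where $k=2$. We ask how much of his theorem survives for such links. The answer is expressed by

$$R=R_k(V,n,t)=\left(\frac{V^{2k}}{n\,t^{k-1}}\right)^{1/(k+1)},\tag{2}$$

where $t$ is, roughly, the logarithm of the runtime.

A *statistical query of accuracy $N$* is a function $\phi(x,y)\in[0,1]$. If its mean is $p$, the oracle may return any number within $\sqrt{p(1-p)/N}$ of $p$. This oracle is at least as accurate as the $\mathrm{VSTAT}(N)$ oracle of Feldman et al. (2017). By Bernstein's inequality and a union bound, $n$ examples can answer $2^t$ fixed queries to $\mathrm{VSTAT}(\Omega(n/t))$, which explains the scaling below.

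**Theorem 1.** *For every $k\ge1$ there are $c,C>0$ such that the following holds. Let $V>0$ and integers $n,t\ge1$ satisfy $t\le V\sqrt n$ and $R\le1$. There is a finite family of $(k,V)$-GAMs, with $X$ uniform on $\{0,1\}^d$, $d\le CV^2n$, $Y\in\{0,1\}$ and $\mathrm{var}(f(X))\ge cR$, for which a uniformly random member has these properties.*

*(a) There is a valid oracle against which every algorithm making at most $2^t$ adaptive statistical queries of accuracy $n/t$ has $\xi(h)\ge cR$ with probability at least $3/4$.*

*(b) Let $F$ be a statistic of $n$ examples that is a polynomial of degree at most $t$ in the labels, with coefficients depending arbitrarily on the attributes. Then $|\mathbf E F-\mathbf E_0F|\le\frac1{10}\sqrt{\mathrm{var}_0F}$, where the subscript $0$ means that the labels are independent fair coins.*

These examples use only the uniform distribution and linear $v_i$. One might expect dependent attributes and nonlinear components to cost more. The next theorem shows that, up to a logarithm, the error $R$ is always attainable.

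**Theorem 2.** *Let $k\ge1$, $n\ge2$, and let $t\ge1$ be odd. Given $k$, $t$ and $2n$ examples, the algorithm of Section 4 runs in time $(dn)^{O(kt)}$ and outputs an $h$ that can be evaluated in the same time. For every $(k,V)$-GAM with $V\sqrt n\ge t$, and an absolute constant $C$,*

$$\mathbf E[\xi(h)]\le Ck\,R\,\ln(8dn).$$

Take $V=1$ and $d$ polynomial in $n$, and ignore logarithms. Polynomial time gives the rate $n^{-1/2}$ for a monotonic link, $n^{-1/3}$ for a U-shaped link, and $n^{-1/(k+1)}$ in general. Polynomially many queries of accuracy $n$ cannot do better: apply Theorem 1 with $t=\lceil\ln^2n\rceil$ and $nt$ in place of $n$.

With time $\exp(n^a)$, for $0<a\le1/2$, the exponent in both theorems is $(1+a(k-1))/(k+1)$. At the endpoint $t=V\sqrt n$ we have $R=V/\sqrt n$ for every $k$. This is the familiar statistical rate for high-dimensional linear models of bounded $\ell_1$ norm (Tsybakov, 2003). Thus the loss caused by a fixed number of turning points is computational.

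### 1.1 Hardness for all polynomial-time algorithms

Theorem 1 is unconditional but restricts the algorithm. When $V$ is small, we can remove this restriction, keep the exact exponent, and rely instead on a standard hardness assumption, stated in Appendix A.

**Theorem 3.** *Fix $k\ge2$, $\delta>0$ and $\frac{k-1}{4k}<\beta<\frac12$. Under the planted clique assumption for $k$-uniform hypergraphs, no polynomial-time algorithm using $n$ examples achieves*

$$\mathbf E[\xi(h)]\le n^{-\delta}R_k(V,n,1)$$

*for all large $n$ and all $(k,V)$-GAMs with $V=n^{-\beta}$ and $d\le n$.*

Throughout, a polynomial-time algorithm must output a hypothesis that can be evaluated in polynomial time.

### 1.2 Related work

Distribution-free learning with a monotonic link was developed further by Kalai and Sastry (2009), Kakade et al. (2011), and Hu, Tian and Yang (2024). These analyses correlate the residual of a prediction $\theta$ with $z-u^{-1}(\theta)$, where $z$ is the argument of the link. Okoroafor, Kleinberg and Kim (2025) obtain $n^{-1/2}$ rates for omniprediction by testing an online forecaster against thresholds of its own forecast. We regard the case $k=1$ of our results as within reach of these methods. Our subject is $k\ge2$.

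Non-monotonic links have mostly been studied under distributional assumptions (Wu, 2022; Damian et al., 2024). The closest work is that of Chen et al. (2025). For Gaussian attributes and a link of generative exponent $k$, they show that learning a sufficiently sparse index with $m$ nonzero weights takes about $m^k$ examples in the statistical query model, and they give a matching algorithm. Brennan and Bresler (2020) give reduction-based hardness for sparse phase retrieval, where the link has two pieces. Tradeoffs between time and signal strength are known for sparse PCA (Ding et al., 2024) and sparse tensor PCA (Choo and d'Orsi, 2021).

Theorem 1 hides a sparse set as these works do, and uses the moment method of Brennan et al. (2021). What we add is an explicit bounded link with the required shape, the resulting rate (2), a reduction attaining its exponent for every $k\ge2$, and an estimator attaining the whole tradeoff under every distribution. We know of no earlier work that identifies this rate for $k\ge2$.

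## 2 Turning points and the curse of dimensionality

We begin with a simple reason why the exponent must decay with $k$, even in fixed dimension. It combines Kalai's parity link with the use of sparse constraints in Daniely, Linial and Shalev-Shwartz (2013).

Let $s\in\{\pm1\}^N$ be uniform. An example consists of a uniform tuple $(i_1,\dots,i_k)\in[N]^k$ and a sign $y$, equal to $s_{i_1}\cdots s_{i_k}$ but negated with probability $1/4$. The *sparse parity assumption* says that, for every $\delta'>0$, no polynomial-time algorithm given $N^{k/2-\delta'}$ examples predicts the noiseless product on a fresh tuple with probability $1-o(1)$ (cf. Barak and Moitra, 2016).

**Observation 1.** *Fix $k\ge3$ and $\delta>0$. Under the sparse parity assumption, no polynomial-time algorithm has expected error $O(n^{-4/k-\delta})$ on all $(k,1)$-GAMs of dimension $k$.*

*Proof.* Put $X=(i_1/N,\dots,i_k/N)$. Let $Y=(1+y)/2$ with probability $1/(kN)$, and let $Y$ be a fair coin otherwise. Then $f=\frac12+s_{i_1}\cdots s_{i_k}/(4kN)$. This is a $(k,1)$-GAM: interpolate linearly between the values

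$$v_j(i/N)=\frac{\mathbf I[s_i=-1]}{kN},\qquad u\Big(\frac l{kN}\Big)=\frac12+\frac{(-1)^l}{4kN}\quad(0\le l\le k),$$

and extend by constants. The sign of $h-\frac12$ differs from the product with probability at most $(4kN)^2\xi(h)$. For $n=\lfloor N^{k/2-\delta'}\rfloor$ and small $\delta'$, the supposed rate makes this $o(1)$ in expectation. $\square$

Together with Theorem 2, this places the best polynomial-time exponent between $1/(k+1)$ and $4/k$, under the assumption, even if the error bound may carry an arbitrary factor depending on $d$.

## 3 The lower bound

In this section, constants may depend on $k$. Norms and inner products refer to the uniform distribution on the cube. We write $\bar x_I=\prod_{i\in I}(2x_i-1)$ for the Fourier characters.

### 3.1 Existence of an uncorrelated link

**Lemma 1.** *There are $K\ge1$ and $m_0$ such that, for all $m\ge m_0$, some $\psi:\{0,\dots,m\}\to\mathbb R$ with at most $k$ monotonic pieces satisfies*

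$$|\psi(j)|\le K,\qquad|\psi(j+1)-\psi(j)|\le K/\sqrt m,$$

*and $\psi(x_1+\dots+x_m)$ has norm 1 and no nonzero Fourier coefficient of degree less than $k$.*

*Proof.* Let $\pi$ be the mass function of $\mathrm{Bin}(m-1,\frac12)$, and let $\ell=\lceil\sqrt m\rceil$. For $0\le r<k$ define the block $B_r=\lfloor m/2\rfloor+r\ell+\{0,\dots,\ell-1\}$. Prescribe the increments $\psi'(j)=\psi(j+1)-\psi(j)$ by

$$\psi'(j)=\frac{(-1)^r\binom{k-1}r}{m\,\pi(j)}\quad\text{for }j\in B_r,$$

and let them be zero outside the blocks. Choose the additive constant so that the mean on the cube is zero. There are $k$ monotonic pieces.

Let $1\le|I|<k$, choose $i\in I$, and put $J=\sum_{l\ne i}x_l$. The coefficient of $\bar x_I$ is $\frac12\mathbf E[\psi'(J)\bar x_{I\setminus i}]$. Given $J=j$, a product of $a$ distinct coordinates other than $x_i$ has mean $\binom ja/\binom{m-1}a$. Hence $p(j)=\mathbf E[\bar x_{I\setminus i}\mid J=j]$ is a polynomial of degree at most $k-2$. The coefficient is therefore

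$$\frac1{2m}\sum_{j\in B_0}\sum_{r=0}^{k-1}(-1)^r\binom{k-1}rp(j+r\ell)=0,$$

since the inner sum is a finite difference of order $k-1$.

By Stirling's formula, both $\pi$ and the mass function of $\mathrm{Bin}(m,\frac12)$ are $\Theta(m^{-1/2})$ on the blocks. So $|\psi'|=\Theta(m^{-1/2})$ there, and $|\psi|=O(1)$ everywhere. The first and last thirds of $B_0$ each have probability $\Omega(1)$, and the values of $\psi$ on them differ by $\Omega(1)$. The norm is thus $\Theta(1)$, and we divide by it. $\square$

### 3.2 Hiding the relevant attributes

Arrange $d=m^2$ attributes in an $m\times m$ array. Let $S$ contain one attribute from each row, chosen uniformly and independently, and put $\psi_S(x)=\psi(\sum_{i\in S}x_i)$.

**Lemma 2.** *For independent $S,S'$ and every integer $j\ge1$,*

$$\mathbf E\langle\psi_S,\psi_{S'}\rangle^j\le(3kj/m)^{kj}.\tag3$$

*Moreover, for every fixed $g:\{0,1\}^d\to\mathbb R$, with $\kappa=16(6kt/m)^k$,*

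$$\mathbf P_S\big[\langle g,\psi_S\rangle^2>\kappa\|g\|^2\big]\le16^{-t}.\tag4$$

*Proof.* Let $Q=|S\cap S'|$, and let $W_r$ be the sum of the squared Fourier coefficients of $\psi_S$ of degree $r$. By symmetry and Lemma 1,

$$0\le\langle\psi_S,\psi_{S'}\rangle=\sum_{r= k}^mW_r\frac{\binom Qr}{\binom mr}\le(Q/m)^k.$$

Since $Q\sim\mathrm{Bin}(m,1/m)$, we have $\mathbf Ee^Q\le e^{e-1}<6$. The inequality $Q^p\le(p/e)^pe^Q$ then gives $\mathbf EQ^p\le(3p)^p$ for $p\ge1$. This proves (3).

For $\|g\|=1$, the Cauchy–Schwarz inequality gives

$$\mathbf E\langle g,\psi_S\rangle^{2t}=\big\langle g^{\otimes2t},\mathbf E\psi_S^{\otimes2t}\big\rangle\le\big(\mathbf E\langle\psi_S,\psi_{S'}\rangle^{2t}\big)^{1/2}\le(6kt/m)^{kt}.$$

Markov's inequality yields (4). $\square$

### 3.3 Proof of Theorem 1

Let $A=\max\{m_0,2000(6k)^k\}$, and set

$$m=\lceil AV^2/R\rceil,\qquad\sigma=\frac V{K\sqrt m},\qquad f_S=\frac12+\sigma\psi_S.$$

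By (2), $V^2/R=(V^2nt^{k-1})^{1/(k+1)}$, which lies between $t$ and $V\sqrt n$. Hence $At\le m\le2AV^2/R$ and $d\le4A^2V^2n$. We also obtain

$$\sigma^2\ge\frac R{2AK^2},\qquad\frac{n\sigma^2t^{k-1}}{m^k}\le\frac1A,\qquad\kappa\le\frac12.\tag5$$

Since $R\le1$, we have $K\sigma\le A^{-1/2}\le\frac14$, so $f_S\in[\frac14,\frac34]$. Take $v_i(x_i)=Vx_i/m$ for $i\in S$, and $v_i=0$ otherwise. Let $u$ interpolate the values $u(Vj/m)=\frac12+\sigma\psi(j)$ linearly and be constant outside $[0,V]$. Its slope is at most $(\sigma K/\sqrt m)/(V/m)=1$ in absolute value. Thus $f_S$ is a $(k,V)$-GAM, with variance $\sigma^2$.

*Part (a).* For a query $\phi$, let $p_S$ be its mean under $f_S$, and let $p_0$ be its mean under fair labels. The oracle answers $p_0$ whenever this is allowed, and $p_S$ otherwise.

With $g(x)=\phi(x,1)-\phi(x,0)$, we have $p_S-p_0=\sigma\langle g,\psi_S\rangle$. Every example is at least half as likely under $f_S$ as under fair labels, so

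$$\|g\|^2\le4\,\mathrm{var}_0\phi\le4p_0(1-p_0)\le16p_S(1-p_S).$$

By (4) and (5), for all but a $16^{-t}$ fraction of the sets $S$,

$$(p_S-p_0)^2\le16\sigma^2\kappa\,p_S(1-p_S)\le\frac tn\,p_S(1-p_S),$$

and then the answer is $p_0$.

Fix the algorithm's coins and run it with the answers $p_0$. Its queries and its output $h$ do not depend on $S$. Apply (4) to each query and also to $h-\frac12$. Except with probability $(2^t+1)16^{-t}<\frac14$, the actual run coincides with this one, and the squared distance from $\sigma\psi_S$ to the span of $h-\frac12$ is at least $\sigma^2(1-\kappa)$. In that case $\xi(h)\ge\sigma^2/2\ge R/(4AK^2)$.

*Part (b).* The likelihood ratio of $n$ examples, relative to fair labels, is

$$\mathbf E_S\prod_{j=1}^n\big(1+2\sigma(2Y^j-1)\psi_S(X^j)\big).$$

Expand it into terms indexed by subsets of $[n]$. Under fair labels these terms are orthogonal, and those indexed by more than $t$ examples are orthogonal to $F-\mathbf E_0F$. By Cauchy–Schwarz, $(\mathbf EF-\mathbf E_0F)^2$ is at most $\mathrm{var}_0F$ times

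$$\sum_{j=1}^t\binom nj(4\sigma^2)^j\,\mathbf E\langle\psi_S,\psi_{S'}\rangle^j\le\sum_{j=1}^t\left(\frac{4e(3k)^kn\sigma^2j^{k-1}}{m^k}\right)^j\le\sum_{j\ge1}\left(\frac{4e(3k)^k}A\right)^j\le\frac1{100}.$$

Here we used $\binom nj\le(en/j)^j$, (3) and (5). $\square$

## 4 The estimator: definitions and learning

The estimator makes forecasts $\theta$ on the grid $\Theta=\{0,\frac1n,\dots,1\}$ and checks them against a family of tests. Put

$$L=\ln(8dn),\qquad\eta=\frac{6ktL}n,\qquad\gamma=\min\{\sqrt\eta,\tfrac12\}.$$

Let $\mathrm{sgn}(a)$ be $1$ for $a\ge0$ and $-1$ otherwise. A *split* is a monotonic $\pm1$-valued function of one of the $d+1$ variables $x_1,\dots,x_d,\theta$. Constants count as splits. A *test* is a function $T(x,\theta)\in[-\frac12,\frac12]$ of one of two kinds.

- A *product test* is $\gamma$ times a product of $2k-1$ majorities, each of $t$ splits.
- A *distance test* is $\frac12\mathrm{sgn}(a)\max\{|a|-\Lambda,0\}$, where $a=g(\chi_1(x)+\dots+\chi_t(x))-\theta$. Here the $\chi_j$ are splits of $x$, $g$ is any function with values in $\Theta$, and $\Lambda\in\Theta$.

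The algorithm is in Figure 1. It is an instance of defensive forecasting (Vovk, Takemura and Shafer, 2005), with the two-point randomization of Foster (1999).

> **Input:** $k$, $t$, and $2n$ examples.
>
> Set aside $n$ examples. Let $\mathcal T$ consist of the tests whose splits of $x$ are constant or of the form $\pm\mathrm{sgn}(x_i-b)$, with $b$ the $i$th coordinate of an example set aside. Give each $T\in\mathcal T$ weight 1.
>
> For each remaining example $(X^j,Y^j)$, $j=1,\dots,n$:
>
> 1. Let $\bar T_j$ be the weighted average of the tests.
> 2. For any $x$, define a random forecast $\theta_j(x)$ as follows. If $\bar T_j(x,0)\le0$, forecast 0. Otherwise, if $\bar T_j(x,1)\ge0$, forecast 1. Otherwise take the first adjacent grid points $\theta^-<\theta^+$ with $\bar T_j(x,\theta^-)>0\ge\bar T_j(x,\theta^+)$, and randomize between them so that $\bar T_j(x,\theta_j(x))$ has mean zero.
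> 3. Draw $\theta^j=\theta_j(X^j)$. Multiply the weight of each $T$ by $1+T(X^j,\theta^j)(Y^j-\theta^j)$.
>
> **Return** the function $h$ whose value at $x$ is the average, over $j$, of the mean of $\theta_j(x)$.

*Figure 1: The estimator. It does not need to know $V$.*

**Runtime.** At most $8dn$ splits are available, so

$$|\mathcal T|\le(8dn)^{2kt}+(8dn)^t(n+1)^{t+2}\le2(8dn)^{4kt}.\tag6$$

We store the weights from all rounds. With unit-cost arithmetic, both training and evaluating $h$ take time $(dn)^{O(kt)}$.

## 5 Analysis of the estimator

Let $(X,\theta)=(X^j,\theta^j)$ for a uniformly random round $j$, and let $\Delta=|f(X)-\theta|$. Since $X^j$ is independent of the rule used in round $j$, Jensen's inequality gives

$$\mathbf E[\xi(h)]\le\mathbf E[\Delta^2].\tag7$$

**Lemma 3.** *For every fixed test $T$, whether or not it is in $\mathcal T$,*

$$\mathbf E\big[(f(X)-\theta)T(X,\theta)-T(X,\theta)^2\big]\le\eta.$$

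*By averaging, the same holds for a random test independent of the data and of the algorithm's coins.*

*Proof.* Condition on the examples set aside. For all $x$ and all $y\in[0,1]$, the mean of $\bar T_j(x,\theta_j(x))(y-\theta_j(x))$ is at most $1/(2n)$. In the first two cases of step 2 it is nonpositive. In the third case it would be zero if the second factor were $y-\theta^-$, and this replacement changes it by at most $1/(2n)$.

Thus the logarithm of the total weight grows by at most $1/(2n)$ per round in expectation. The expected logarithm of the final weight of any $T\in\mathcal T$ is therefore at most $\ln|\mathcal T|+\frac12$. We have $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$, and $(Y^j-\theta^j)^2\le1$, and $\mathbf E[Y^j\mid X^j,\theta^j]=f(X^j)$. It follows that, for $T\in\mathcal T$, the expectation in the lemma is at most $(\ln|\mathcal T|+\frac12)/n$.

Now consider any split of $x_i$. Up to negation, it equals 1 exactly on an upper interval $I$. Move its threshold to the smallest $i$th coordinate in $I$ among the examples set aside, or use the constant $-1$ if there is none. The value at $X$ changes only if $X_i$ is the unique smallest member of $I$ among $n+1$ independent draws. By symmetry, this has probability at most $1/(n+1)$.

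Doing this to every split of $x$ in $T$ gives a member of $\mathcal T$, determined by the examples set aside, that differs from $T$ at $(X,\theta)$ with probability at most $2kt/n$. The integrand in the lemma lies in $[-\frac34,\frac14]$. So its expectation is at most $(\ln|\mathcal T|+\frac12+2kt)/n$, which is at most $\eta$ by (6). $\square$

### 5.1 Existence of a correlated test

As in Lemma 3 of Kalai (2005), we write the additive part as the mean of a random split. Decompose each $v_i$ into two monotonic parts whose variations sum to that of $v_i$. A part $w$ of variation $\omega>0$ equals a constant plus $\frac\omega2\mathbf E\,\mathrm{sgn}(w(x_i)-U)$, where $U$ is uniform on $[\min w,\max w]$. Let $\chi$ be this random split with probability $\omega/(2V)$, for each part. With the remaining probability, let $\chi$ be a uniformly random constant sign. After translating $u$, we have

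$$f(x)=u(z(x)),\qquad z(x)=V\,\mathbf E\chi(x)\in[-V/2,V/2].\tag8$$

The next lemma expresses the sign of the residual through $k$ functions that are additive in $(x,\theta)$.

**Lemma 4.** *There are signs $s_1,\dots,s_k$, monotonic functions $r_1,\dots,r_k:[0,1]\to[-V,V]$, and numbers $a_1,\dots,a_{k-1}$ such that, for all $|z|\le V/2$ and $\theta\in[0,1]$,*

$$\mathrm{sgn}(u(z)-\theta)=\prod_{i=1}^k\mathrm{sgn}\big(s_i(z-r_i(\theta))\big)\prod_{i=1}^{k-1}\mathrm{sgn}(u(a_i)-\theta),$$

*and $|z-r_i(\theta)|\ge\min\{|u(z)-\theta|,V/2\}$ for each $i$.*

*Proof.* Choose $-V/2=a_0<\dots<a_k=V/2$ so that $u$ is monotonic on each $I_i=[a_{i-1},a_i]$. If $u$ is nondecreasing on $I_i$, put $s_i=1$ and

$$r_i(\theta)=\begin{cases}-V&\text{if }\theta\le u(a_{i-1}),\\ V&\text{if }\theta>u(a_i),\\ \min\{a\in I_i:u(a)=\theta\}&\text{otherwise.}\end{cases}$$

On the other pieces put $s_i=-1$, and let $r_i(\theta)$ be $V$ if $\theta\le u(a_i)$, be $-V$ if $\theta>u(a_{i-1})$, and be $\max\{a\in I_i:u(a)=\theta\}$ otherwise.

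Let $z_i$ be the point of $I_i$ nearest to $z$. In every case, $\mathrm{sgn}(s_i(z-r_i(\theta)))=\mathrm{sgn}(u(z_i)-\theta)$. The list $z_1,\dots,z_k$ is a rearrangement of $z,a_1,\dots,a_{k-1}$, which proves the identity. Finally, either $|r_i(\theta)|=V$ or $u(r_i(\theta))=\theta$. The inequality follows because $|z|\le V/2$ and $u$ is 1-Lipschitz. $\square$

Put $\lambda=V/\sqrt t$. Taking majorities amplifies each of the $k$ factors, which in effect replaces $V$ by $\lambda$.

**Lemma 5.** *If $\eta\le\frac14$, then $\mathbf E\big[\Delta\min\{1,\Delta/\lambda\}^k\big]\le2\cdot12^k\sqrt\eta$.*

*Proof.* Let $M(b)$ be the mean of the majority of $t=2j+1$ independent signs of mean $b$. The function $M$ is odd and increasing. For $|b|\le t^{-1/2}$,

$$M'(b)=t\binom{2j}j4^{-j}(1-b^2)^j\ge t\cdot\frac1{\sqrt{2t}}\cdot\frac12\ge\frac{\sqrt t}3.$$

Hence $|M(b)|\ge\frac13\min\{1,\sqrt t\,|b|\}$ for all $b\in[-1,1]$.

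For each $i\le k$, form a random split by tossing a fair coin between $s_i\chi(x)$ and $-s_i\,\mathrm{sgn}(r_i(\theta)-U)$, with $U$ uniform on $[-V,V]$. Its mean at $(x,\theta)$ is

$$b_i=\frac{s_i(z(x)-r_i(\theta))}{2V}.$$

Take the majority of $t$ independent copies, independently for each $i$. Let $T$ be $\gamma$ times the product of these $k$ majorities and the $k-1$ splits $\mathrm{sgn}(u(a_i)-\theta)$. Each of the latter is a majority of $t$ copies of itself, so $T$ is a product test.

Fix $(x,\theta)$ and write $\Delta=|f(x)-\theta|$. Lemma 4 gives $|M(b_i)|\ge\frac1{12}\min\{1,\Delta/\lambda\}$. By independence and the sign identity,

$$(f(x)-\theta)\,\mathbf E_TT(x,\theta)\ge\gamma\,12^{-k}\Delta\min\{1,\Delta/\lambda\}^k.$$

Now apply Lemma 3, using $T^2=\gamma^2=\eta$. $\square$

### 5.2 Controlling large residuals

Majorities saturate once $\Delta$ exceeds $\lambda$, so larger residuals need the distance tests. Let $\Lambda$ be the least multiple of $1/n$ that is at least $\lambda\sqrt{2\ln n}+1/n$.

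**Lemma 6.** $\mathbf E\big[\Delta^2\,\mathbf I[\Delta>4\Lambda]\big]\le8(\eta+2/n)$.

*Proof.* We may assume $\Lambda\le1$, since otherwise the left side is zero. Draw independent copies $\chi_1,\dots,\chi_t$ of the split in (8). Let $g(s)$ be $u(Vs/t)$ rounded to $\Theta$, and let $T$ be the resulting distance test.

Fix $(x,\theta)$. By Hoeffding's inequality and the Lipschitz condition, $|g(\sum_j\chi_j(x))-f(x)|\le\Lambda$ except with probability $2/n$. When this inequality holds, $T$ is zero or has the sign of $f(x)-\theta$, and

$$\frac{\Delta-2\Lambda}2\le|T|\le\frac\Delta2.$$

Consequently,

$$(f(x)-\theta)T-T^2=|T|(\Delta-|T|)\ge\frac{\Delta^2}8\,\mathbf I[\Delta>4\Lambda].$$

On the exceptional event, this last inequality fails by at most 1. The claim follows from Lemma 3. $\square$

### 5.3 Proof of Theorem 2

The condition $t\le V\sqrt n$ gives $t/n\le R$, so $\eta\le6kLR$. If $\eta>\frac14$, the theorem follows from $\xi(h)\le1$. Assume $\eta\le\frac14$.

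Since $\Lambda\ge\lambda$, we have $\min\{1,\Delta/\lambda\}\ge\Delta/(4\Lambda)$ whenever $\Delta\le4\Lambda$. Lemma 5 and Jensen's inequality give

$$\mathbf E\big[\Delta^2\,\mathbf I[\Delta\le4\Lambda]\big]\le\big(2(48\Lambda)^k\sqrt\eta\big)^{2/(k+1)}\le48^2(\Lambda^{2k}\eta)^{1/(k+1)}.$$

Also $\lambda\ge\sqrt{t/n}\ge1/n$, so $\Lambda\le\lambda(\sqrt{2\ln n}+2)\le3\lambda\sqrt L$. Because $\lambda^{2k}t/n=R^{k+1}$, we obtain

$$(\Lambda^{2k}\eta)^{1/(k+1)}\le9kLR.$$

Adding the bound of Lemma 6 gives $\mathbf E[\Delta^2]\le CkLR$, and (7) finishes the proof. $\square$

## 6 Conclusions

Kalai's guarantee survives any fixed number of turning points, with logarithmic dependence on the dimension and no assumption on the distribution. Each turning point slows our polynomial-time rate, and additional computation recovers the loss according to (2). In dimension $O(V^2n)$, the statistical query lower bound follows the same curve, up to logarithmic factors.

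Two questions remain open here. Our tight lower bound against all polynomial-time algorithms needs $V$ to shrink with $n$. For $V=1$, our reductions only limit the exponent to $4/k$, whereas Theorem 1 indicates $1/(k+1)$. Our tight examples also have dimension growing with $n$, and we have not determined the best exponent for fixed $d$.

## A Planted cliques and the proof of Theorem 3

In a random $k$-uniform hypergraph on $N$ vertices, each $k$-set is an edge independently with probability $\frac12$. In the planted version, all $k$-subsets of a uniformly random $m$-set $S$ are also made edges. The *planted clique assumption* says that, for every fixed $0<\alpha<\frac12$ and $m=\lfloor N^\alpha\rfloor$, no randomized polynomial-time algorithm distinguishes the two with error probabilities $o(1)$ (see Luo and Zhang, 2020). For $k=2$ this is the usual assumption for graphs.

Suppose a learner achieves the bound in Theorem 3. Put $\alpha_0=k(1-2\beta)/(k+1)$, which lies in $(0,\frac12)$. We may assume $\delta<\alpha_0$. Set

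$$\alpha=\alpha_0-\delta/2,\qquad m=\lfloor N^\alpha\rfloor,\qquad n=\binom Nk,\qquad d=N.$$

Then $R_k(n^{-\beta},n,1)=n^{\alpha_0-1}$. Below, $\tilde\Theta$ hides powers of $\ln N$. We describe the reduction with real numbers; rounding them to polynomially many bits changes its error probabilities by $o(1)$.

**From edges to Gaussians.** We use the device of Ma and Wu (2015). Let $\mu=1/(2\ln N)$, and let $\nu_1$ be $\mathcal N(\mu,1)$ conditioned to be at most $\ln N$. Its density relative to $\mathcal N(0,1)$ is at most $e^{1/2}+o(1)<2$. So $\nu_0=2\mathcal N(0,1)-\nu_1$ is a probability measure, and it can be sampled by rejection.

Replace each edge by a draw from $\nu_1$ and each non-edge by a draw from $\nu_0$. The resulting vector $G\in\mathbb R^n$ is exactly $\mathcal N(0,I)$ in the unplanted case. In the planted case, given $S$, it is within $o(1)$ in total variation of $\mathcal N(\mu b_S,I)$, where $b_S$ indicates the $k$-subsets of $S$. We treat it as having this law. With an independent $G'\sim\mathcal N(0,I)$, the vectors $G_\pm=(G\pm G')/\sqrt2$ are independent given $S$, each with law $\mathcal N(\mu b_S/\sqrt2,I)$.

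**From Gaussians to examples.** Draw $X^1,\dots,X^n$ independently and uniformly from $\{0,1\}^N$. Let $B$ be the $n\times n$ matrix with entries $B_{j,I}=\bar X^j_I/(\sqrt n\ln N)$, for $|I|=k$.

We use the matrix Chernoff bound (Tropp, 2012). It states that a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most 1 and with total expectation $I$, has norm at least $s\ge e$ with probability at most $n(e/s)^s$. The rows of $(\ln N)B$ are independent unit vectors with second moment matrix $I/n$. Taking $s=\ln^2N$ shows that $\|B\|\le1$ with probability $1-o(1)$. If this fails, answer "unplanted."

Otherwise draw a fresh $G''\sim\mathcal N(0,I)$, and put

$$U=BG_++(I-BB^{\top})^{1/2}G'',\qquad Y^j=\mathbf I[U_j>0].$$

Given $S$ and the attributes, $U$ is Gaussian with covariance $I$. So in the planted case the labels are conditionally independent, with means $\Phi(a\,e_k(X^j))$. Here $\Phi$ is the standard normal distribution function, and

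$$a=\frac\mu{\sqrt{2n}\,\ln N},\qquad e_k(x)=\sum_{I\subseteq S,\ |I|=k}\bar x_I.$$

**The examples come from a GAM.** Let $s(x)=\sum_{i\in S}(2x_i-1)$. The power sums of these $m$ signs alternate between $s$ and $m$. By Newton's identities, $e_k(x)=P(s(x))$, where $P(s)$ is a linear combination of terms $s^im^j$ with $i+2j\le k$, and the coefficients depend only on $k$. Thus $P$ has at most $k$ monotonic pieces. With $H=\sqrt m\ln N$, we have $|P|=O(H^k)$ and $|P'|=O(H^{k-1})$ on $[-H,H]$.

Let $\tilde s$ be $s$ clipped to $[-H,H]$, and let $f=\Phi(aP(\tilde s))$. Rescaling the argument of the link to make it 1-Lipschitz shows that $f$ is a $(k,V')$-GAM with

$$V'=\Theta(amH^{k-1})=\tilde\Theta\big(m^{(k+1)/2}n^{-1/2}\big)\le n^{-\beta}$$

for large $N$. The last step uses $\alpha<\alpha_0$. By Hoeffding's inequality, $\mathbf P[\tilde s\ne s]=N^{-\omega(1)}$. Hence, up to $o(1)$ in total variation and given $S$, we have produced $n$ independent examples from this GAM, independently of $G_-$.

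**From a hypothesis to a decision.** Put $q=e_k/\sqrt{\binom mk}$, which has norm 1, and put $\sigma=a\sqrt{\binom mk/(2\pi)}$. Then

$$\sigma^2=\tilde\Theta(n^{\alpha-1})=\tilde\Theta(n^{\alpha_0-1-\delta/2}).$$

Since $aH^k\to0$, linearizing $\Phi$ at zero gives $\|f-\frac12-\sigma q\|=o(\sigma)$. The clipped region contributes only $N^{-\omega(1)}$ to this norm.

Run the learner. Its expected error is at most $n^{\alpha_0-1-\delta}$. By Markov's inequality, $\|h-\frac12-\sigma q\|=o(\sigma)$ with probability $1-o(1)$. By evaluating $h$ at polynomially many random points, estimate all its Fourier coefficients of degree $k$ to within $n^{-2}$, with failure probability $o(1)$. Call the vector of estimates $w$. Bessel's inequality gives, in Euclidean norm,

$$\left\|w-\sigma\frac{b_S}{\|b_S\|}\right\|=o(\sigma).$$

Answer "planted" if $w\ne0$ and $\langle w,G_-\rangle/\|w\|>\ln N$. In the planted case, given $S$ and such a $w$, this statistic is normal with variance 1 and mean $(1-o(1))\mu\sqrt{\binom mk/2}$, which grows polynomially in $N$. In the unplanted case, $G_-$ is independent of $w$, so the statistic is standard normal. Both error probabilities are $o(1)$, contradicting the assumption. $\square$
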